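# Score Matching and Maximum Likelihood for Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu showed that when two smooth, fast decaying densities receive the same Gaussian noise, their KL divergence decreases at a rate equal to half their Fisher divergence. In this paper, we determine how far this identity extends. First, we prove it at every positive noise level for arbitrary probability measures, assuming only that the KL divergence is finite at one level. Second, we give a necessary and sufficient condition on a convex function $\varphi$ for the same to hold for the $\varphi$-divergence. The integrated identity holds for all $\varphi$, but the differential identity fails for the $\chi^2$ divergence. Third, we show that at zero noise the identity can fail for Gaussian data and a Schwartz model density. In dimension $d\ge3$, it is restored by $d$ moments of the model score, and by no fewer.

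## 1 Introduction

Maximum likelihood fits a model $q$ to a data density $p$ by minimizing $D_{KL}(p\|q)=\int p\log(p/q)$. Score matching [Hyv05] avoids the partition function by minimizing the Fisher divergence $D_F(p\|q)=\int p\,|\nabla\log(p/q)|^2$ instead. Theorem 1 of Lyu [Lyu09] connects the two methods (see also [Guo09]). If $p_t$ and $q_t$ are the densities after adding white Gaussian noise of variance $t$, it states that

$$\frac{d}{dt}D_{KL}(p_t\|q_t)=-\frac12D_F(p_t\|q_t),\qquad t\ge0,\tag{1}$$

for densities that are smooth, decay fast, and have logarithms of polynomial growth. Relations of this kind underlie likelihood training of diffusion models [SDME21].

Later work has weakened the hypotheses and treated other divergences, but three issues remain. First, the proofs known to us need moment or boundary conditions that play no role in the identity itself. Second, Klartag and Ordentlich [KO24] expect the identity to hold for every smooth convex $\varphi$-divergence, and leave this open. Third, the interpretation of score matching as robustness to small noise uses (1) at $t=0$, where the noise provides no smoothing.

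We address all three. We show that for any two probability measures, the KL divergence is either infinite for all $t>0$, or continuously differentiable and subject to (1) for all $t>0$. We then characterize the $\varphi$-divergences with this property. It follows that the expectation of [KO24] is correct in integrated form and incorrect in differential form. Finally, we find the integrability of the score that (1) requires at $t=0$.

Section 2 fixes notation and reviews earlier work. Section 3 proves the identity for arbitrary distributions, and Section 4 shows that our condition on $\varphi$ is necessary. Section 5 treats zero noise, and Section 6 concludes. The lemmas are proved in the Appendix.

## 2 Background

Let $P,Q$ be Borel probability measures on $\mathbb R^d$, and let $\gamma_t$ be the density of $N(0,t\,\mathrm{Id})$. For $t>0$, the measures $P_t=P*\gamma_t$ and $Q_t=Q*\gamma_t$ have positive real analytic densities $p_t$ and $q_t$. We put $P_0=P$, $Q_0=Q$, $h_t=p_t/q_t$ and $\ell_t=\log h_t$. Positive constants $c,C$ may change from line to line.

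A *generator* is a convex function $\varphi\in C^2(0,\infty)$ with $\varphi(1)=\varphi'(1)=0$. The condition on $\varphi'(1)$ is only a normalization. For finite measures with densities $p,q$ relative to a common measure, $D_\varphi(P\|Q)=\int q\,\varphi(p/q)$, with the usual limiting values where $p$ or $q$ vanishes. We write

$$D(t)=D_\varphi(P_t\|Q_t),\qquad I(t)=\int q_t\,\varphi''(h_t)\,|\nabla h_t|^2 .$$

For $\varphi(r)=r\log r-r+1$, these are the KL and Fisher divergences. Both are unchanged if we exchange $P$ and $Q$ and replace $\varphi$ by $\varphi^*(r)=r\varphi(1/r)$.

We use some standard facts that need no moment assumption. The map $t\mapsto p_t$ is continuously differentiable from $(0,\infty)$ to $L^1$, with derivative $\frac12\Delta p_t$. In terms of the posterior $\pi_{t,y}(dx)=\gamma_t(y-x)Q(dx)/q_t(y)$, Tweedie's formulas read

$$\nabla\log q_t(y)=\frac1t\int(x-y)\,\pi_{t,y}(dx),\qquad \Delta\log q_t(y)+\frac dt=\frac{\operatorname{tr}\operatorname{Cov}(\pi_{t,y})}{t^2}\ge0,\tag{2}$$

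and likewise for $p_t$. Throughout, $X\sim P$, $Z$ is an independent standard Gaussian vector, and $Y_t=X+\sqrt tZ$. By (2) and Jensen's inequality,

$$|\nabla\log p_t(Y_t)|^2\le t^{-1}\,\mathbb E\big[|Z|^2\,\big|\,Y_t\big].\tag{3}$$

In particular $p_t$, and likewise $q_t$, has Fisher information at most $d/t$.

### 2.1 Earlier work

Eq. (1) is the relative form of de Bruijn's identity. For the entropy of a single real variable, that identity was justified by Barron [Bar86] under finite variance, and by Gavalakis and Kontoyiannis [GK25] without moment conditions.

For two measures, Verdú [Ver10] obtained the integrated form of (1) under finite second moments; see also [HNY12] and [LCZY26, Lemma A.2]. Versions for $\varphi$-divergences appear in [TZB18, SGL25] under integrability and decay conditions, and in [LM26] for three divergences and compactly supported measures.

The closest results are those of Klartag and Ordentlich [KO24]. Their Proposition 1.5 gives (1) for all $t>0$ if $D_{KL}(P\|Q)<\infty$ and $Q$ has a finite fourth moment. Their Proposition 1.10 states $D'(t)=-\frac12I(t)$ for all $t>0$, under the corresponding hypotheses, for the power divergences of order $\lambda>1$. They then express the belief that it holds for every smooth convex $\varphi$.

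## 3 The Identity for Arbitrary Distributions

The following condition turns out to be decisive.

**Definition 1.** *For a generator $\varphi$ and integers $n\ge0$, define the nondecreasing sequences*

$$g_n=1+e^{-n^2}\varphi(e^{n^2}),\qquad g_n^*=1+\varphi(e^{-n^2}).$$

*We call $\varphi$* moderate *if*

$$g_{n+1}/g_n=1+O(1/n)\qquad\text{and}\qquad g^*_{n+1}/g^*_n=1+O(1/n).\tag{4}$$

Replacing $\varphi$ by $\varphi^*$ exchanges the two sequences. The KL generator is moderate, since it has $g_n=n^2+e^{-n^2}$ and $g_n^*=2-(n^2+1)e^{-n^2}$.

**Theorem 1.** *Let $P,Q$ be arbitrary probability measures on $\mathbb R^d$, and let $\varphi$ be a generator.*

*(a) For every $s\ge0$, with both sides possibly infinite,*

$$D(s)=\frac12\int_s^\infty I(t)\,dt.\tag{5}$$

*(b) Let $\varphi$ be moderate, and suppose that $D(s)<\infty$ for some $s\ge0$. Then $D$ and $I$ are finite and continuous on all of $(0,\infty)$, and*

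$$D'(t)=-\tfrac12I(t)\qquad\text{for every }t>0.\tag{6}$$

We work with one level of the likelihood ratio at a time. For $r>0$, let

$$E_r(t)=\tfrac12\big(\|P_t-rQ_t\|-|1-r|\big),\qquad K_r(t)=-\int_{\{h_t>r\}}\Delta(p_t-rq_t),$$

where $\|\cdot\|$ is the total variation norm. Taylor's formula gives

$$q\varphi(p/q)=\int_1^\infty(p-rq)_+\,\varphi''(r)\,dr+\int_0^1(rq-p)_+\,\varphi''(r)\,dr .$$

Integration yields the known hockey-stick representation (see [SV16])

$$D(t)=\int_0^\infty\varphi''(r)E_r(t)\,dr,\qquad t\ge0.\tag{7}$$

The proof of Theorem 1 rests on three lemmas, in which we assume $P\ne Q$. In the first, $K_r$ plays the role of the dissipation measure in kinetic formulations of parabolic equations [CP03].

**Lemma 1.** *The function $K_r(t)$ is nonnegative and jointly continuous on $(0,\infty)^2$. For $s\ge0$, $t>0$ and Borel $\psi\ge0$,*

$$E_r(s)=\frac12\int_s^\infty K_r(t')\,dt',\qquad\int_0^\infty\psi(r)K_r(t)\,dr=\int q_t\,\psi(h_t)|\nabla h_t|^2 .\tag{8}$$

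The second lemma is the main estimate. It bounds the dissipation at the level $\ell_t=u$ using only a window of width $\sqrt u$. This is the origin of the squares in Definition 1.

**Lemma 2.** *Let $a=|\nabla\log p_t|$ and $b=|\nabla\log q_t|$. For $u\ge1$,*

$$K_{e^u}(t)\le8\sqrt u\int_{\{|\ell_t-u|\le\sqrt u\}}p_t\Big(\frac dt+a^2+\frac{b^2}u\Big).$$

The third lemma localizes the familiar logarithmic bound on the score of a Gaussian mixture [Ham93, JZ09].

**Lemma 3.** *Let $M(y)=\int e^{-|y-x|}(P+Q)(dx)$ and $N_t=1+\log_+(M/q_t)$. For $s,t$ in a compact interval $T\subset(0,\infty)$ and all $y,y'$,*

$$\ell_t\le CN_t,\qquad|\nabla\log q_t|^2\le CN_t,\qquad N_t(y')\le C\big(N_s(y)+|y-y'|^2\big),$$

*where $C$ depends only on $T$ and $d$.*

*Proof.* [Theorem 1] The case $P=Q$ is trivial. Otherwise, part (a) follows from (7), (8) and Tonelli's theorem. In particular $D$ is nonincreasing, so in part (b) we may take $s>0$.

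First, we restate (4). Let $B(u)=1+\varphi'(e^{u_+})$, a nondecreasing function. For $1\le r<r'$, convexity gives $\varphi(r)/r\le\varphi'(r)\le\varphi(r')/(r'-r)$. Hence

$$g_n\le B(n^2)\le g_{n+1}/(1-e^{-2n-1}).$$

By (4), $B(n^2)\le Cg_n$ and $B((n+1)^2)/B(n^2)=1+O(1/n)$. Multiplying consecutive ratios and using monotonicity, we obtain

$$B(u)\le C\big(1+e^{-u}\varphi(e^u)\big),\qquad B(2u)\le CB(u)\qquad(u\ge0),\tag{9}$$

$$B\big((\sqrt u+1)^2\big)-B\big((\sqrt u-1)^2\big)\le CB(u)/\sqrt u\qquad(u\ge1).\tag{10}$$

In particular, $B$ has polynomial growth, and $B(u+v)\le C(B(u)+B(v))$ for $u,v\ge0$.

Next, we dominate the log-likelihood ratios at different times by one random variable. Fix a compact interval $T\subset(0,\infty)$ containing $s$, and put $W_t=\log_+(M/p_t)$. Then

$$N_t\le1+(\ell_t)_++W_t,\qquad\mathbb E\,e^{W_t(Y_t)}\le1+\int M\le C.\tag{11}$$

Let $Y'=X+\sqrt sZ'$, where $Z'$ is a further independent standard Gaussian vector. By (9), $\mathbb E B(\ell_s(Y'))\le C(1+D(s))$. Together with (11), this gives $\mathbb EB(N_s(Y'))<\infty$. By Lemma 3,

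$$\ell_t(Y_t)\le\Lambda:=C\big(N_s(Y')+|Z'|^2+|Z|^2\big)\qquad\text{for all }t\in T.$$

Since $Z$ is independent of $(Y',Z')$, we have

$$\mathbb E\big[B(\Lambda)(1+|Z|^2)\big]<\infty.\tag{12}$$

Now we bound the contribution of high levels to $I(t)$. If $u\ge4$ and $|\ell-u|\le\sqrt u$, then $u/2\le\ell\le2u$ and $|\sqrt\ell-\sqrt u|\le1$. So for $U\ge4$ and $t\in T$, Lemma 2, Tonelli's theorem and (10) give

$$\int_{e^U}^\infty\varphi''(r)K_r(t)\,dr=\int_U^\infty K_{e^u}(t)B'(u)\,du\le C\int_{\{\ell_t\ge U/2\}}p_tB(\ell_t)\Big(1+a^2+\frac{b^2}{\ell_t}\Big).$$

On this set, $b^2/\ell_t\le C(1+W_t/\ell_t)$ by Lemma 3 and (11). Separating the cases $W_t\le\ell_t$ and $W_t>\ell_t$ shows that

$$B(\ell_t)W_t/\ell_t\le B(\ell_t)+W_tB(W_t).$$

We apply (3) to the term $a^2$, and the Cauchy–Schwarz inequality with (11) to the term $W_tB(W_t)$. The result is

$$\sup_{t\in T}\int_{e^U}^\infty\varphi''(r)K_r(t)\,dr\le C\,\mathbb E\big[\mathbf 1_{\{\Lambda\ge U/2\}}B(\Lambda)(1+|Z|^2)\big]+C\,\mathbb P(\Lambda\ge U/2)^{1/2}.$$

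By (12), the right side tends to zero as $U\to\infty$.

By Lemma 1, $\int_1^{e^U}\varphi''(r)K_r(t)\,dr$ is continuous in $t$. Hence the part of $I(t)$ coming from $\{h_t>1\}$ is finite and continuous on $T$, as a uniform limit of continuous functions. The same argument for $(Q,P,\varphi^*)$ treats $\{h_t<1\}$. The set $\{h_t=1\}$ contributes nothing, by (8). Thus $I$ is finite and continuous on $(0,\infty)$, and (5) gives $D(t)=D(s)-\frac12\int_s^tI$ for all $t>0$. This proves (b). □

We note several consequences of Theorem 1.

1. For the KL divergence, (1) holds at every $t>0$ at which $D_{KL}(p_t\|q_t)$ is finite, and finiteness is needed for the left side to make sense. Compared with [KO24, Proposition 1.5], both the fourth moment and the condition $D_{KL}(P\|Q)<\infty$ are removed. The measures may be mutually singular and have arbitrarily heavy tails.

2. Taking $s=0$ in (5) extends Verdú's representation to all pairs of measures and all generators. Thus the objective of maximum likelihood always equals half the score matching objective integrated over the noise levels.

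3. The reverse KL, Jeffreys, Jensen–Shannon and squared Hellinger divergences have moderate generators. So do the power divergences of order $0<\lambda<1$.

4. For a moderate generator, finiteness at one noise level propagates to all smaller positive levels. This is false for $\chi^2$: if $P=N(0,3)$ and $Q=N(0,1)$, then $D(t)<\infty$ exactly when $t>1$.

## 4 Necessity of the Condition

When $D(0)<\infty$, Eq. (5) implies (6) at almost every $t$, for any generator. We now show that exceptional times do occur as soon as (4) fails.

**Theorem 2.** *Let $\varphi$ be a generator that is not moderate. In every dimension there are probability measures $P,Q$ with $D_\varphi(P\|Q)<\infty$, and a time $t_*\in[1,2]$, such that $I(t_*)<\infty$ but $D$ has no derivative at $t_*$, finite or infinite. If $(g_n)$ violates (4), one can also arrange that $\int e^{|x|/12}\,Q(dx)<\infty$.*

Define the *decay rate* of a function $f$ on $[t,t']$ to be $(f(t)-f(t'))/(t'-t)$. Our building blocks are small pairs of measures whose divergence is almost constant just before a prescribed time, and then drops abruptly.

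**Lemma 4.** *Suppose that $(g_n)$ violates (4), and let $\tau>0$ and $A\ge1$. There is a sequence of pairs $(\mu,\nu)$ of two-atom measures on $\mathbb R$, with numbers $H,S\to\infty$ and closed intervals $J'\subset J$ shrinking to $\tau$, such that:*

*(i) $\mu$ and $\nu$ are supported in $[0,S]$, $\nu\le\mu\le H\nu$, and $H\varphi'(H)\le e^{3S}$;*

*(ii) $\mu(\mathbb R)\to0$, $D_\varphi(\mu\|\nu)\to0$, and $\nu(\mathbb R)\le e^{-S/2}$;*

*(iii) $|J'|\ge1/S$, and the decay rate of $t\mapsto D_\varphi(\mu*\gamma_t\|\nu*\gamma_t)$ exceeds $A$ on $J$ and is below $1/A$ on $J'$.*

*Proof.* [Theorem 2] By symmetry, assume that $(g_n)$ violates (4). We may take $d=1$, since placing both measures on a coordinate axis changes neither $D$ nor $I$.

We construct probability measures $P^k,Q^k$ with a common finite support in $[0,\infty)$, and nested intervals

$$[1,2]=J_0'\supset J_1\supset J_1'\supset J_2\supset\cdots.$$

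The divergence curve $D^k$ of $(P^k,Q^k)$ will satisfy

$$\text{decay rate}>j\ \text{ on }J_j\quad(1\le j\le k),\qquad\text{decay rate}<1\ \text{ on }J_j'\quad(0\le j\le k).\tag{13}$$

Start with $P^0=Q^0=\delta_0$. Given stage $k-1$, the mean value theorem provides $\tau$ in the interior of $J'_{k-1}$ with $0\le\beta:=-(D^{k-1})'(\tau)<1$. Choose $A>k$ with $\beta+1/A<1$. Take a pair from Lemma 4, translate it by $2S$ to obtain $(\mu_k,\nu_k)$, and set

$$\bar P=P^{k-1}-\mu_k(\mathbb R)\delta_0,\quad\bar Q=Q^{k-1}-\nu_k(\mathbb R)\delta_0,\quad P^k=\bar P+\mu_k,\quad Q^k=\bar Q+\nu_k.$$

We require that $\mu_k(\mathbb R)$, $D_\varphi(\mu_k\|\nu_k)$ and $e^{-S/4}$ be at most $2^{-k-1}$. Then $\frac12\le\bar P(\{0\})\le\bar Q(\{0\})$, and so $\bar P\ge\bar Q/2$ and $P^k\ge Q^k/2$.

We check that (13) holds if the pair is taken far enough along the sequence. The function $F(p,q)=q\varphi(p/q)$ is $Ce^{3S}$-Lipschitz on the convex cone $\{q/2\le p\le Hq\}$, by (i). For $v,v'$ in this cone, it follows that

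$$|F(v+v')-F(v)-F(v')|\le Ce^{3S}\min(|v|,|v'|).$$

For large $H$, the cone contains the smoothed densities of both $(\bar P,\bar Q)$ and $(\mu_k,\nu_k)$. For large $S$, the supports of these two pairs are at least $S$ apart. The Gaussian tail bound therefore gives, uniformly for $t\in[1,2]$,

$$D^k(t)=D_\varphi(\bar P*\gamma_t\|\bar Q*\gamma_t)+D_\varphi(\mu_k*\gamma_t\|\nu_k*\gamma_t)+O\big(e^{3S-S^2/16}\big).$$

The first term is jointly $C^1$ in $t$ and in the weights of the finitely many atoms, because the likelihood ratio stays in a compact subset of $(0,\infty)$. Along the sequence it tends to $D^{k-1}(t)$, and its decay rates on $J$ and $J'$ tend to $\beta$. The second term is at most $D_\varphi(\mu_k\|\nu_k)\to0$, by data processing. The error is $o(1/S)$. Hence the earlier strict inequalities in (13) persist, and (iii) gives the new ones with $J_k=J$ and $J_k'=J'$.

The measures $P^k,Q^k$ converge in total variation to probability measures $P,Q$, so the corresponding quantities $E^k_r(t)$ converge to $E_r(t)$. They vanish for $r<\frac12$ and are at most $1$ for $r<1$. For $r\ge1$ they are at most $\sum_j(\mu_j-r\nu_j)_+(\mathbb R)$, whose integral against $\varphi''$ over $[1,\infty)$ is $\sum_jD_\varphi(\mu_j\|\nu_j)<\infty$. Dominated convergence in (7) shows that $D^k(t)\to D(t)<\infty$ for all $t\ge0$.

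Consequently the decay rate of $D$ is at least $j$ on $J_j$ and at most $1$ on $J_j'$. Since $|J_j|\le D(0)/j$, these intervals shrink to a point $t_*$. The decay rate on an interval containing $t_*$ is a convex combination of difference quotients of $-D$ at $t_*$. So $D$ has no derivative there, finite or infinite.

By (5), the average of $I$ over $J_j'$ is at most $2$. Since $I$ is lower semicontinuous by Fatou's lemma, $I(t_*)\le2$. Finally, $\nu_k$ is supported in $[2S,3S]$, so $\int e^{|x|/12}d\nu_k\le e^{-S/4}\le2^{-k-1}$. □

Theorems 1 and 2 together give the characterization.

**Corollary 1.** *Eq. (6) holds for all $P,Q$ with $D_\varphi(P\|Q)<\infty$ if and only if $\varphi$ is moderate.*

Condition (4) forces $g_n$ to grow at most polynomially. It therefore fails for $\varphi(r)=r^\lambda-1-\lambda(r-1)$ whenever $\lambda>1$, and in particular for $\chi^2$. Our $Q$ has moments of all orders, so Proposition 1.10 of the arXiv version of [KO24] cannot hold at every positive time as stated. By Theorem 1(a), it does hold at almost every time and in integrated form, without the moment assumption. Arguments that only integrate the identity are unaffected.

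## 5 The Identity at Zero Noise

We return to the KL divergence. At $t=0$ the Fisher divergence involves the unsmoothed score, and some assumption on it is needed.

**Theorem 3.** *(a) Let $p,q$ be positive $C^1$ densities on $\mathbb R^d$. Assume that $p$ has moments of all orders, that $q$ is bounded, and that $|\nabla\log p|$ and $|\log q|$ have polynomial growth. If*

$$\int p\,|\nabla\log q|^\alpha<\infty\tag{14}$$

*for some $\alpha\ge d$ with $\alpha>2$, then $D_F(p_t\|q_t)\to D_F(p\|q)$ as $t\downarrow0$, and (1) holds at $t=0$ as a right derivative.*

*(b) Let $d\ge3$ and $p=\gamma_1$. There is a positive Schwartz density $q$, with $\log q(x)=-|x|^4+O(1+|x|^3)$, that satisfies (14) for every $0<\alpha<d$. In particular $D_{KL}(p\|q)$ and $D_F(p\|q)$ are finite. Nevertheless,*

$$\limsup_{t\downarrow0}\frac{D_{KL}(p\|q)-D_{KL}(p_t\|q_t)}t=\infty.$$

We use the following form of the John–Nirenberg inequality ([GT01, Theorem 7.21] with Hölder's inequality). If $U$ is $C^1$ and has mean zero on a ball $\mathbb B\subset\mathbb R^d$, then the average of $\exp(c_d|U|/\|\nabla U\|_{L^d(\mathbb B)})$ over $\mathbb B$ is at most $C_d$. By convexity of the exponential,

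$$\int_{\mathbb B}|e^U-1|\le C|\mathbb B|\,\|\nabla U\|_{L^d(\mathbb B)}\qquad\text{whenever }\|\nabla U\|_{L^d(\mathbb B)}\le c_d.\tag{15}$$

Below, $\mathbb B_r$ is the ball of radius $r$ about the origin.

*Proof.* [Theorem 3(a)] The growth assumptions give $D_{KL}(p\|q)<\infty$. By (5), it is enough to prove the convergence of $D_F$. Since $p_t\to p$ and $q_t\to q$ locally in $C^1$, we have $\nabla\ell_t(Y_t)\to\nabla\log(p/q)(X)$ almost surely. Also, $\nabla\log p_t(Y_t)=\mathbb E[\nabla\log p(X)\mid Y_t]$ is bounded in every $L^\beta$ with $\beta<\infty$. By uniform integrability, it remains to bound $\nabla\log q_t(Y_t)$ in some $L^\beta$ with $\beta>2$, uniformly in $t\le1$.

Fix $X=x$ and $Z=z$, and put $y=x+\sqrt tz$. Let $\rho=(2+|x|+|z|)^k$, where $k\ge1$ is a constant so large that $|\nabla\log p|\le\rho$ and $\log(\sup q/q)\le\rho$ on $\mathbb B_{1+|x|+|z|}$. By (2), $\sqrt t\,\nabla\log q_t(y)$ is the mean of the probability density in $w$ proportional to $q(y+\sqrt tw)\gamma_1(w)$. This density is at most $Ce^\rho\gamma_1(w)$. Splitting at $|w|=\rho$ gives

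$$\sqrt t\,|\nabla\log q_t(y)|\le C\rho.\tag{16}$$

Put $\mathcal A=0$ if $\rho>t^{-1/4}$. Otherwise define $\mathcal A\ge0$ by

$$\mathcal A^\alpha=\int_{|w|\le t^{-1/4}}|\nabla\log q(y+\sqrt tw)|^\alpha(1+|w|)^{-d-1}\,dw.$$

In this integral, $|y+\sqrt tw-x|\le2t^{1/4}\le2/\rho$, so $p(x)\le e^2p(y+\sqrt tw)$. Integrating first in $x$, we obtain $\mathbb E\mathcal A^\alpha\le C\int p|\nabla\log q|^\alpha$. We claim that

$$|\nabla\log q_t(y)|\le C\rho^C(1+\mathcal A).\tag{17}$$

Since $\rho$ has all moments, Hölder's inequality then gives the required bound for $2<\beta<\alpha$.

To prove (17), let $\theta=C_1\rho^{C_1}\sqrt t\,(1+\mathcal A)$ with a large constant $C_1$. If $\rho>t^{-1/4}$ or $\theta>\frac12$, then (17) follows from (16). Otherwise, let $U(w)$ be $\log q(y+\sqrt tw)$ minus its average over $\mathbb B_\rho$. Then $U\le\rho$ everywhere. For $\rho\le r\le t^{-1/4}$, the Hölder and Poincaré inequalities give

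$$\|\nabla U\|_{L^d(\mathbb B_r)}+\int_{\mathbb B_r}|U|\le Cr^C\sqrt t\,\mathcal A,\tag{18}$$

with $C$ independent of $C_1$.

We estimate $\int(1+|w|)|e^U-1|\gamma_1$ in three regions. For large $C_1$, (15) applies on $\mathbb B_\rho$, which contributes at most $C\rho^C\sqrt t\,\mathcal A$. Outside $\mathbb B_\rho$, we have $|e^U-1|\le e^{|w|}\min(|U|,1)$. Summing (18) over unit shells bounds the region $\rho<|w|\le t^{-1/4}$ by $C\sqrt t\,\mathcal A$. The Gaussian tail $|w|>t^{-1/4}$ contributes at most $C\sqrt t$. So the whole integral is at most $\theta\le\frac12$ when $C_1$ is large, and

$$\sqrt t\,|\nabla\log q_t(y)|=\frac{\big|\int w\,(e^U-1)\gamma_1\big|}{\int e^U\gamma_1}\le2\theta.$$

This proves (17). □

*Proof.* [Theorem 3(b)] We add tall spikes to $q$ on sets of small capacity. Fix a smooth function $0\le\zeta\le1$ that is supported in $\mathbb B_1$ and equals $1$ on $\mathbb B_{1/2}$. For $k\ge1$, put

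$$s_k=1/\lceil e^{k^2}\rceil,\qquad\varepsilon_k=e^{-k^3},\qquad v_k=(d+1)k^3.$$

Divide the cube $\Omega_k=[k,k+1]\times[0,1]^{d-1}$ into subcubes of side $s_k$. On the subcube with center $x_0$, set $\psi(x)=v_k\,\zeta\big((x-x_0)/(\varepsilon_ks_k)\big)$. Set $\psi=0$ outside all the $\Omega_k$, and let $q\propto\exp(\psi(x)-|x|^4)$.

The function $\psi$ is smooth, $0\le\psi\le(d+1)|x|^3$, and each of its derivatives is bounded by $e^{O(1+|x|^3)}$. So $q$ is a Schwartz density with the stated logarithm. Moreover,

$$\int_{\Omega_k}|\nabla\psi|^\alpha\le C\varepsilon_k^d\Big(\frac{v_k}{\varepsilon_ks_k}\Big)^\alpha=e^{-(d-\alpha)k^3+O(k^2)},$$

which gives (14) for $\alpha<d$.

Take $k$ large, $t=s_k^2$ and $y\in\Omega_k$. For $|x-y|\le k^{-3}$, we have $|x|^4=|y|^4+O(1)$. The mass of $\gamma_t(y-\cdot)$ outside this ball is doubly exponentially small in $k^2$. Hence

$$\int_{\{\psi=0\}}q(x)\gamma_t(y-x)\,dx\le Ce^{-|y|^4}.$$

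The spike in the subcube containing $y$ gives $q_t(y)\ge c\,\varepsilon_k^de^{v_k-|y|^4}=c\,e^{k^3-|y|^4}$. Therefore $\pi_{t,y}(\psi=0)\le Ce^{-k^3}$.

By the chain rule, $D(0)-D(t)$ is the KL divergence of the law of $(X,Y_t)$ from $\pi_{t,y}(dx)\,p_t(y)\,dy$. Consider the event $\{\psi(x)=0,\ y\in\Omega_k\}$. Under the second law it has probability at most $Ce^{-k^3}$. Under the first it has probability at least $c\min_{\Omega_k}p\ge c\,e^{-(k+1)^2/2}$, because $\psi$ vanishes on most of $\Omega_k$. The KL divergence dominates the squared Hellinger distance, and hence the squared difference of the square roots of these probabilities. Thus

$$\frac{D(0)-D(t)}t\ge c\,e^{2k^2-(k+1)^2/2}\longrightarrow\infty.\qquad\square$$

In part (b), both densities are smooth, decay fast with all their derivatives, and have logarithms of polynomial growth. So the assertion at $t=0$ in [Lyu09, Theorem 1] needs a hypothesis on the derivatives of the logarithms as well. Polynomial growth of both scores is enough, by part (a). For $d\ge3$, the condition on the model score can be relaxed to a finite moment of order $d$, and to no lower order.

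## 6 Conclusion

We have shown that at positive noise levels, the link between score matching and maximum likelihood holds for all distributions for which the KL divergence is finite. Its integrated form extends to every $\varphi$-divergence with a $C^2$ generator, and its differential form extends exactly to the moderate ones. At zero noise, a finite score matching loss does not by itself ensure that the KL divergence changes at a finite rate. In dimension $d\ge3$, the critical quantity is the $d$-th moment of the model score.

Two questions are left open. Theorem 3 does not decide the case $\alpha=2$ in dimensions one and two. It would also be interesting to find the analogue of (4) for non-Gaussian noise, since Lemma 2 relies on the Gaussian inequality in (2).

## Appendix

*Proof.* [Lemma 1] Let $f=p_t-rq_t$. This function is real analytic. It is not identically zero, for otherwise Fourier transforms would give $P=rQ$, and so $P=Q$. Hence its zero set is Lebesgue null. Since $\Delta f$ depends continuously on $(r,t)$ in $L^1$, dominated convergence shows that $K$ is continuous.

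The $L^1$ norm is Lipschitz, and has directional derivative $v\mapsto\int v\operatorname{sgn}f$ at such an $f$. Using $\int\Delta f=0$, we get

$$E_r'(t)=\tfrac14\int\operatorname{sgn}(f)\,\Delta f=-\tfrac12K_r(t).$$

Convolution with $\gamma_t$ does not increase total variation, and total variation is weakly lower semicontinuous. So $E_r$ is continuous at $0$. As $t\to\infty$, dominated convergence gives

$$0\le2E_r(t)\le\|P_t-Q_t\|\le\iint\|\gamma_t(\cdot-x)-\gamma_t(\cdot-x')\|_1\,P(dx)\,Q(dx')\to0.$$

The first identity in (8) follows once we know that $K\ge0$.

For the second identity, drop the index $t$, and let $\psi\ge0$ be continuous with compact support in $(0,\infty)$. Put $\Psi(v)=\int(v-r)_+\psi(r)\,dr$. Then $q\Psi(h)\in L^1$, and direct differentiation gives

$$\Delta\big(q\Psi(h)\big)=\int_0^h\psi(r)(\Delta p-r\Delta q)\,dr+q\,\psi(h)|\nabla h|^2.$$

The first term on the right is integrable. Integrate against $\chi(y/n)$, where $\chi$ is a smooth, radially decreasing cutoff equal to $1$ near the origin. After two integrations by parts, the left side is $O(n^{-2})$. Letting $n\to\infty$, with monotone convergence for the last term, gives the second identity for this $\psi$. As $K$ is continuous, it follows that $K\ge0$. Both sides define Radon measures on $(0,\infty)$, so the identity extends to Borel $\psi\ge0$. □

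*Proof.* [Lemma 2] Drop the index $t$. For $\theta\in C_c^1(\mathbb R)$ and $f\in\{p,q\}$, we have

$$\int p\,\theta(\ell)\,\Delta\log f=-\int p\,\big(\theta(\ell)\nabla\log p+\theta'(\ell)\nabla\ell\big)\cdot\nabla\log f.\tag{19}$$

Indeed, $p$ and $q$ are comparable where $\ell\in\operatorname{supp}\theta$, both have finite Fisher information, and $\Delta f\in L^1$. So the field $p\,\theta(\ell)\nabla\log f$ and every term of its divergence are integrable, and the divergence integrates to zero.

Choose a smooth $0\le\chi\le1$ supported in $[u-\sqrt u,u+\sqrt u]$, with $\chi(u)=1$ and $|\chi'|\le2/\sqrt u$. Let $\sigma_\epsilon$ be a smooth nondecreasing function that rises from $0$ to $1$ on $[u-\epsilon,u+\epsilon]$, and take $\theta=\chi\sigma_\epsilon$. Below, these functions are evaluated at $\ell$. Subtracting the two cases of (19) gives

$$\int p\,\theta'|\nabla\ell|^2=-\int p\,\theta\,\big(\Delta\ell+\nabla\log p\cdot\nabla\ell\big).$$

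By (2), $-\Delta\ell\le\Delta\log q+d/t$, and this upper bound is nonnegative. Since $0\le\theta\le\chi$, we get

$$\int p\,\chi\sigma_\epsilon'|\nabla\ell|^2\le\int p\,\Big(|\chi'||\nabla\ell|^2+\chi\,a|\nabla\ell|+\chi\,(\Delta\log q+d/t)\Big).$$

By (8), the left side equals $\int\chi(v)\sigma_\epsilon'(v)K_{e^v}\,dv$, which tends to $K_{e^u}$ as $\epsilon\to0$. On the right, apply (19) with $\theta=\chi$ and $f=q$, and use $|\nabla\ell|\le a+b$. This yields

$$K_{e^u}\le\int_{\{|\ell-u|\le\sqrt u\}}p\,\Big(\frac dt+a^2+2ab+\frac2{\sqrt u}(a+b)(a+2b)\Big).$$

The bounds $2ab\le\sqrt u\,a^2+b^2/\sqrt u$ and $2(a+b)(a+2b)\le5a^2+7b^2$ finish the proof. □

*Proof.* [Lemma 3] For $t\in T$ we have $\gamma_t(z)\le Ce^{-|z|}$, so $p_t\le CM$. This gives the first inequality.

Let $m=\int|x-y|^2\,\pi_{s,y}(dx)$. By Jensen's inequality,

$$\frac{M(y)}{q_s(y)}\ge\int\frac{e^{-|x-y|}}{\gamma_s(x-y)}\,\pi_{s,y}(dx)\ge c\int e^{|x-y|^2/(4s)}\,\pi_{s,y}(dx)\ge c\,e^{m/(4s)}.$$

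So $m\le CN_s(y)$, and the second inequality follows from (2). Similarly,

$$\frac{q_t(y')}{q_s(y)}\ge c\int e^{-|x-y'|^2/(2t)}\,\pi_{s,y}(dx)\ge c\,e^{-(m+|y-y'|^2)/t}.$$

Together with $M(y')\le e^{|y-y'|}M(y)$, this gives the third inequality. □

*Proof.* [Lemma 4] Let $G(r)=\varphi(r)/r$ for $r\ge1$. This function is nondecreasing, and it is eventually positive because $(g_n)$ is not constant. For large $H$, put

$$n=\sqrt{\log H},\qquad g=1+G(H),\qquad\kappa=\frac{\varphi(H)}{H\varphi'(H)}\in(0,1],$$

$$L(\xi)=G(H)-G\Big(\frac{H+\kappa\xi}{1+\kappa\xi}\Big)\qquad(\xi\ge0).$$

The function $L$ is nonnegative and nondecreasing. Since $G'(r)\le\varphi'(r)/r$,

$$L(\xi)\le\varphi'(H)\log(1+\kappa\xi)\le g\,\xi.\tag{20}$$

We first find a sequence $H\to\infty$, with numbers $\eta>0$, such that

$$\frac{n\eta}g\to\infty,\quad\varphi'(H)\le\varphi(H)^2,\quad L(e^{3n})\ge\eta,\quad L(e^{nv})\le C(1+v^2)\,\eta\ \text{ for all }v\in\mathbb R.\tag{21}$$

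*Case 1: $r\varphi'(r)<2\varphi(r)$ for all large $r$.* Then $\kappa>\frac12$, and the second condition holds for all large $H$. Since (4) fails, the sequence $j(g_j-g_{j-1})/g_j$ is unbounded. Let $n$ run through the indices at which it attains a new maximum, and take $H=e^{n^2}$ and $\eta=g_n-g_{n-1}$. The first condition then holds. The third holds because $1+2e^{n^2-3n}\le e^{(n-1)^2}$ for large $n$.

For $1\le j\le n$, we have $g_j-g_{j-1}\le(n/j)\eta\le(n-j+1)\eta$. So $g_n-g_{n-i}\le i^2\eta$ for $0\le i\le n$. For $2\le i\le n$,

$$\frac H{1+e^{n(i-1)}}\ge e^{n^2-ni}\ge e^{(n-i)^2},$$

whence $L(e^{n(i-1)})\le i^2\eta$. For $i>n$, the same bound follows from $L\le g_n-g_0\le n^2\eta$. Monotonicity of $L$ gives the fourth condition.

*Case 2: $r\varphi'(r)\ge2\varphi(r)$ for arbitrarily large $r$.* We argue as in Borel's growth lemma. Take such a point $r_0\ge2$, with $\varphi(r_0)\ge1$. Define $r_k\uparrow\infty$ by $\varphi(r_k)=2^k\varphi(r_0)$, and put

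$$\omega_k=\frac{\varphi'(r_k)}{\varphi(r_k)^2},\qquad\lambda_k=\frac{r_k\varphi'(r_k)}{\varphi(r_k)}=r_k\varphi(r_k)\,\omega_k .$$

Convexity gives $r_{k+1}-r_k\le1/(\omega_k\varphi(r_k))=r_k/\lambda_k$. As $r_k\to\infty$, we must have $\inf\omega_k=0$. So there is a first $k$ with $\omega_{k+1}\le\min(\omega_k,1)$. For this $k$, we have $\omega_k\ge\min(\omega_0,1)$, and hence $\lambda_k\ge2$.

Take $H=r_{k+1}$ and $\eta=G(H)/4$. The second condition holds because $\omega_{k+1}\le1$. From $H\le\frac32r_k$ we get $G(r_k)\le\frac34G(H)$ and $1/\kappa=\lambda_{k+1}\le3\lambda_k$. Therefore

$$H-r_k\le3\kappa r_k\le6\kappa(r_k-1).$$

This means that $(H+6\kappa)/(1+6\kappa)\le r_k$, so $L(6)\ge\eta$. Also, $L\le4\eta$, and $\eta/g$ stays bounded away from zero as $r_0\to\infty$. This proves (21).

Now put $R=n\sqrt\tau$ and, for a weight $m>0$ chosen below,

$$\mu=m\big(\delta_0+\kappa H^{-1/2}\delta_R\big),\qquad\nu=m\big(H^{-1}\delta_0+\kappa H^{-1/2}\delta_R\big).$$

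Let $D$ denote their divergence curve, so that $D(0)=mG(H)$. For fixed $s\in\mathbb R$ and large $n$, set $t(s)=\tau/(1-s/n)^2$. At time $t(s)$ and at the point $\sqrt{t(s)}\,z$, the likelihood ratio equals $(H+\kappa\xi)/(1+\kappa\xi)$, where

$$\xi=\xi(z)=\exp\big(ns-s^2/2+(n-s)z\big).$$

The divergence is the integral of $G$ of the likelihood ratio against $\mu*\gamma_t$. The atom of $\mu$ at $R$ contributes at most $mgH^{-1/2}$. This is $o(m\eta)$, because $g/\eta\le n$ eventually. Hence

$$V(s):=\frac{D(0)-D(t(s))}{m\eta}=\frac{\mathbb E\,L(\xi(Z))}\eta+o(1).$$

Note that $n^{-1}\log\xi(z)\to s+z$. By (21) and Fatou's lemma, $\liminf V(3)\ge\mathbb P(Z>0)=\frac12$. By (21) again, $L(\xi(z))/\eta\le C(1+s^2+z^2)$. By (20), this ratio tends to zero when $s+z<0$. The reverse Fatou lemma and (21) therefore give, for $s\le0$,

$$\limsup V(s)\le C\,\mathbb E\big[(1+(s+Z)^2)\,\mathbf 1_{\{Z\ge-s\}}\big]\le Ce^{-s^2/2}.$$

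Fix a large integer $j$, and take

$$J'=[t(-j-1),t(-j)],\qquad J=[t(-j-1),t(3)],\qquad m=\frac{2\tau j^2}{n\eta}.$$

Then $|J'|\sim2\tau/n$ and $|J|\sim2\tau(j+4)/n$. The decay rate on $J'$ has upper limit at most $Cj^2e^{-j^2/2}$. The decay rate on $J$ has lower limit at least $j^2(\frac12-Ce^{-j^2/2})/(j+4)$. We choose $j$ so that the first bound is below $1/A$ and the second exceeds $A$.

Finally, let $S=\log(Hg)\ge n^2$. By (21), $mg\to0$, so $\mu(\mathbb R)\to0$ and $D(0)\to0$. After discarding finitely many terms, we have $R\le S$, $|J'|\ge1/S$, and

$$\nu(\mathbb R)\le2mH^{-1/2}\le e^{-S/2},\qquad H\varphi'(H)\le H\varphi(H)^2\le e^{3S}.\qquad\square$$
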